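# Akaike's criterion in ridge logistic regression always yields finite estimates, but they can be tower-sized

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a binary outcome is separated by the covariates, ridge regression (RR) gives finite coefficient estimates only if tuning selects a positive penalty. Cross-validation is known to select zero for some separated data sets, and the same has been stated for Akaike's information criterion (AIC). We prove that AIC never does so: for every separated data set it is minimized at a strictly positive penalty. We then determine how large the estimates can be. For $K\ge2$ covariates coded 0, 1, 2 and $N$ subjects, the largest possible AIC-tuned coefficient is a tower of exactly $K-2$ exponentials topped by a power of $N$, whereas Firth's correction gives estimates of order at most $\log N$. For $K\ge4$ the mean squared error of the tuned estimator grows like such a tower as the sample size increases. With continuous covariates the estimator has no finite mean. All results hold with or without standardization to unit variance.

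***Keywords:*** Logistic regression; Separation; Ridge regression; Akaike's information criterion; Effective degrees of freedom; Mean squared error.

## 1 Introduction

The coefficients of a logistic regression model are log odds ratios, and in explanatory studies they are the main target of the analysis. Their maximum likelihood (ML) estimates fail to exist if a linear combination of the covariates splits events from non-events, possibly with ties [1]. Such *separation* is frequent in small or sparse data sets.

Firth's correction (FC) [2, 3] gives finite estimates whenever the design has full rank [4]. Ridge regression (RR) [5] does so for every positive value of its penalty parameter $\lambda$. In practice $\lambda$ is chosen from the data, by cross-validation or by Akaike's information criterion (AIC) with effective degrees of freedom [6, 7]. Whether RR solves separation therefore depends on the tuning criterion.

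Šinkovec et al. [8] studied this question for saturated models with categorical covariates. Using a one-step approximation to RR, they showed that the leave-one-out deviance and squared prediction error select $\lambda=0$ under complete separation. They also listed AIC among the criteria that can select zero, and Geroldinger et al. [9] state that it often does. For AIC, however, the evidence in [8] and in the follow-up study [10] comes from simulations on a grid of penalties ending at $10^{-6}$. We are not aware of a theoretical result on what AIC does below the end of the grid.

In this paper we ask whether AIC can select zero at all, and how close to zero it can get. We show that under separation it always selects a positive penalty, with no assumption on the design. For three-level covariates we give upper and lower bounds on the largest possible tuned coefficient; both are towers of exponentials, of the same height. We also derive the consequences for the mean squared error (MSE).

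Our proofs build on work about logistic fits that diverge. Under complete separation the ridge path converges in direction to the maximum margin separator [11]. Soudry et al. [12] expanded the iterates of gradient descent in iterated logarithms by means of nested maximum margin problems, and Ji and Telgarsky [13] split general data into an overlapping and a separated part. We borrow both constructions. Wu et al. [14] showed that the gradient descent and ridge paths can drift apart, so the expansion in [12] cannot simply be transferred. These papers do not study tuning by an information criterion. For that we need the information matrix along the ridge path, with explicit dependence on the cell counts. We obtain it from a classical bound for weighted least squares [15, 16].

The next section defines the criterion and states the results. We then explain the mechanism with two contingency tables and discuss what the results mean for practice. Additional file 1 contains all proofs.

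## 2 Methods

Consider $N$ subjects with outcomes $y_i\in\{0,1\}$ and covariate vectors $x_i\in\mathbb R^K$, and assume that both outcome levels occur. Let $l(\beta)$ and $I(\beta)$ be the log-likelihood and the Fisher information of the model
$$\log\frac{\pi_i}{1-\pi_i}=\beta_0+\beta_1x_{i1}+\dots+\beta_Kx_{iK},$$
and put $l^*=\sup_\beta l(\beta)$. The data are separated if there is a vector $b$ with $(2y_i-1)(1,x_i^T)b\ge0$ for all $i$ and strict inequality for some $i$. This includes complete and quasi-complete separation. We require neither $K<N$ nor full rank.

### 2.1 Ridge regression and Akaike's criterion

For $\lambda>0$ the RR estimate $\hat\beta^\lambda$ maximizes
$$l^\lambda(\beta)=l(\beta)-\frac\lambda2\beta^TP\beta,\qquad P=\operatorname{diag}(0,v_1,\dots,v_K),\quad v_k>0 .$$
The intercept is not penalized. There are two *usual scalings*. One is $v_k=1$. In the other, $v_k$ is the sample variance of the $k$th covariate (or 1 if that covariate is constant). This amounts to standardizing the covariates and transforming the estimates back.

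The criterion is
$$A(\lambda)=-2l(\hat\beta^\lambda)+2\,df(\lambda),\qquad df(\lambda)=\operatorname{trace}\big[I(\hat\beta^\lambda)\{I(\hat\beta^\lambda)+\lambda P\}^{-1}\big].\tag{1}$$
In [8] it is written with $l^\lambda$ in place of $l$. All our statements and proofs cover both versions.

The function $A$ is continuous on $(0,\infty]$, where $\lambda=\infty$ gives the intercept-only model. At $\lambda=0$ we define it by its limit, which is at most the customary value $-2l^*+2(K+1)$. Without separation the limit exists because $\hat\beta^\lambda$ converges to an ML estimate $\hat\beta^0$. With separation it exists by Theorem 1. We write $\hat\lambda$ for any global minimizer of $A$ on $[0,\infty]$ and $\hat\beta^A$ for the corresponding estimate.

### 2.2 Existence of the tuned estimate

Let $\log_d$ and $\exp_d$ denote the $d$-fold iterates of $\log$ and $\exp$, with $\exp_0(t)=t$.

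**Theorem 1.** *Suppose that the data are separated. There are integers $1\le d<r\le K+1$ and constants $c,C>0$, depending on the data and on $P$, such that for all sufficiently small $\lambda>0$,*
$$\frac{c}{\log_d(1/\lambda)}\le -2l^*+2r-A(\lambda)\le\frac{C}{\log_d(1/\lambda)} .$$
*The same bounds hold for $r-df(\lambda)$. In particular, $\hat\lambda>0$ and $\hat\beta^A$ is finite.*

A small penalty thus saves degrees of freedom of order $1/\log_d(1/\lambda)$, while it costs only $O(\lambda\log^2(1/\lambda))$ in deviance (Lemma 3). Hence $\hat\lambda>0$ also holds if the factor 2 in front of $df$ is replaced by any positive number, as in the Bayesian information criterion.

The integer $d$ counts the layers into which the separated observations fall (Lemma 4). The limit $r$ of the effective degrees of freedom is the dimension spanned by these layers and the overlapping observations.

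### 2.3 Size of the tuned estimate

We first consider covariates coded 0, 1, 2, such as three-level ordinal scores or genotypes.

**Theorem 2.** *Let $K\ge2$ and use either of the usual scalings. There are constants $c,C,N_0>0$, depending only on $K$, such that for every $N\ge N_0$:*

*(i) every data set of size $N$ with covariates in $\{0,1,2\}^K$ satisfies*
$$\|\hat\beta^A\|\le\exp_{K-2}(N^C);$$

*(ii) for some such data set, every global minimizer of $A$ satisfies*
$$\hat\beta_1^A\ge\exp_{K-2}(N^c)\qquad\text{and}\qquad 0<\hat\lambda\le 1/\exp_{K-1}(N^c).$$

The largest estimated *log* odds ratio is therefore a power of $N$ with two covariates and the exponential of a power of $N$ with three. Each further covariate adds one exponential. For comparison, FC gives estimates of size $O(\log N)$ on all such data sets of full rank (Remark 1).

For the next two results the subjects are sampled independently from a fixed distribution. We write $\hat\beta_*^A$ for the vector of the $K$ tuned slopes, and set it to zero if only one outcome level occurs.

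**Corollary 1.** *Let $K\ge4$, use either of the usual scalings, and suppose that $(x,y)$ is distributed on $\{0,1,2\}^K\times\{0,1\}$ with positive probability at every point. There are $c,C>0$ such that, for any fixed $\beta_*\in\mathbb R^K$ and all large $N$,*
$$\exp_{K-2}(N^c)\le \mathrm E\|\hat\beta^A_*-\beta_*\|^2\le\exp_{K-2}(N^C).$$

This applies in particular to a correctly specified model with true slopes $\beta_*$. With continuous covariates the MSE is infinite already in small samples.

**Theorem 3.** *Let $K\ge1$ and $N\ge3K+1$, and use either of the usual scalings. Suppose that on some open ball the covariates have a density bounded away from zero and $\Pr(y=1\mid x)$ is bounded away from 0 and 1. Then there is $c>0$ such that $\Pr(\|\hat\beta^A_*\|>t)\ge c/t$ for all large $t$. In particular, $\mathrm E\|\hat\beta_*^A\|=\infty$.*

## 3 Example

Take first a $2\times2$ table in which all $n$ exposed subjects have the event, while both outcomes occur among the unexposed. Let $v_1=1$ and let $\pi$ be the fitted probability of the exposed. The score equation for the slope is $\lambda\beta_1=n(1-\pi)$. As $\lambda\to0$, the information about the slope is asymptotic to $n\pi(1-\pi)$, and hence to $\lambda\beta_1$. Information and penalty vanish at nearly the same rate, and
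$$df(\lambda)=2-\frac{1+o(1)}{1+\beta_1}.$$
The deviance exceeds its infimum by only $O(e^{-\beta_1})$. A sufficiently large finite slope therefore has a smaller AIC than an infinite one.

Table 1 shows the data behind Theorem 2(ii). The group sizes $n_1\ll\dots\ll n_{K+1}$ are powers of a large integer $M$, with $n_K=M^3n_{K-1}$ and $n_{K+1}=M^5n_K$.

**Table 1.** The data set of Theorem 2(ii), shown for $K=4$.

| Group | $x_1$ | $x_2$ | $x_3$ | $x_4$ | Events | Non-events |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | $\lceil n_0/2\rceil$ | $\lfloor n_0/2\rfloor$ |
| 1 | 1 | 0 | 0 | 0 | $n_1$ | 0 |
| 2 | 1 | 1 | 0 | 0 | $n_2$ | 0 |
| 3 | 1 | 1 | 1 | 0 | $n_3$ | 0 |
| 4 | 1 | 1 | 1 | 1 | $n_4$ | 0 |
| 5 | 1 | 1 | 1 | 2 | $n_5$ | 0 |

Once the fit is good, the information about $\beta_K$ comes at first from the group with $x_K=2$. When $\beta_K$ passes $5\log M$, the group with $x_K=1$ takes over and the ratio of information to penalty is halved. Weakening the penalty then *lowers* the effective degrees of freedom, which AIC rewards. But in this range each slope is roughly the exponential of the next. Reaching the favourable value of $\beta_K$ thus requires a tower-sized $\beta_1$.

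## 4 Discussion

AIC and leave-one-out cross-validation behave differently under separation. The cross-validated criteria can have their optimum at $\lambda=0$ [8], whereas AIC cannot. If AIC selects the smallest value of a grid for separated data, the exact optimum is still positive. This is compatible with the poor simulation performance reported in [8, 10], but that performance is not caused by an optimum at zero.

The criterion $B$ of [8] was designed to guarantee a positive penalty. Theorem 1 shows that AIC already has this property, and Theorems 2 and 3 show that the property alone gives little protection. They also show that the lower end of the grid is a substantive part of the method. For three-level covariates, restricting $\lambda$ to be at least $10^{-6}$, or at least a fixed negative power of $N$, reduces the worst case from a tower to $O(\log N)$ (Lemma 3).

The results have limits. We have not optimized the constants in Theorem 2, and its lower bound needs very large samples. The data set used there is exponentially rare, so Corollary 1 describes the tail of the estimator and not its typical value. For purely binary covariates the upper bound applies, but we have not determined the exact height of the tower. We have also assumed that all slopes are penalized.

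## 5 Conclusions

Tuning RR by AIC gives finite estimates for every separated data set. It does not keep them at a useful size: their MSE can be infinite, or grow like a tower of exponentials in the sample size. If AIC is used for tuning, a lower bound for the penalty should be chosen deliberately and reported.

---

# Additional file 1: Theoretical results on AIC-tuned ridge regression

We first state the auxiliary results. Their proofs, and those of the theorems, follow in Section S2.

## S1 Formal derivation

Put $p=K+1$. Let $Z=\{z_1,\dots,z_m\}$ be the set of distinct values of $(2y-1)(1,x^T)^T$ in the data. Let $n_i$ be the frequency of $z_i$ and $s_i=\pm1$ its first entry. With $q(u)=1/(1+e^u)$, the score equation is
$$P\hat\beta^\lambda=\sum_i\alpha_iz_i,\qquad \alpha_i=\frac{n_i}{\lambda}q(z_i^T\hat\beta^\lambda).\tag{S1}$$
With $J=I(\hat\beta^\lambda)/\lambda$ we have
$$J=\sum_ia_iz_iz_i^T,\qquad a_i=\alpha_i\{1-q(z_i^T\hat\beta^\lambda)\},\qquad df(\lambda)=p-\operatorname{trace}[P(J+P)^{-1}].\tag{S2}$$
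Define $E(\lambda)$ by
$$A(\lambda)=-2l^*+2\,df(\lambda)+E(\lambda).$$
For both versions of the criterion,
$$0\le2\{l^*-l(\hat\beta^\lambda)\}\le E(\lambda)\le2\{l^*-l^\lambda(\hat\beta^\lambda)\}.\tag{S3}$$

Throughout, $G\ge2$ is a number with $n_i\le G$ and $1/G\le v_k\le G$. The letter $C$ denotes a positive constant that may change from line to line and **depends only on the set $Z$**. It does not depend on the frequencies, on $P$ or on $\lambda$.

### S1.1 A comparison principle

The first lemma is classical and is usually named after Dikin, Stewart and Todd; see [15, 16].

**Lemma 1.** *Let $f_1,\dots,f_n$ span $\mathbb R^p$. There is a constant $\chi$, depending only on these vectors, such that for all weights $\kappa_i>0$ and real numbers $o_i$, the minimizer $h$ of $\sum_i\kappa_i(f_i^Th-o_i)^2$ satisfies $\|h\|\le\chi\max_i|o_i|$.*

It lets us locate $\hat\beta^\lambda$ from a rough guess of the $\alpha_i$.

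**Lemma 2.** *Suppose that $P(b+e)=\sum_i\gamma_iz_i$, where $b,e\in\mathbb R^p$ and $0<\lambda\gamma_i\le1/2$. Then*
$$\|\hat\beta^\lambda-b\|\le C\Big(\log G+\|e\|+\max_i|z_i^Tb+\log(\lambda\gamma_i)|\Big).$$

**Lemma 3.** *(a) For all $\lambda>0$, $\|\hat\beta^\lambda\|\le C(\log G+\max\{0,\log(1/\lambda)\})$. Without separation, $\|\hat\beta^\lambda\|\le C\log G$.*

*(b) For $0<\lambda\le1$, $E(\lambda)\le CG\lambda\log^2(G/\lambda)$.*

### S1.2 The layers of a separated data set

The next construction adapts those of [12, 13] to an unpenalized intercept.

**Lemma 4.** *Suppose that the data are separated. There are an integer $d\ge1$, a partition of $\{1,\dots,m\}$ into sets $S_0,\dots,S_d,D_1,\dots,D_d$, of which $S_1,\dots,S_d$ are nonempty, and vectors $w_0=0,w_1,\dots,w_d$ with the following properties. Write $U_j=S_0\cup\dots\cup S_j$, $V_j=\operatorname{span}\{z_i:i\in U_j\}$ and $r=\dim V_d$.*

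*(a) For $1\le j\le d$, the product $z_i^Tw_j$ equals 0 on $U_{j-1}$, exceeds 1 on $D_j$, and equals 1 on $S_k$ for $k\ge j$ and on $D_k$ for $k>j$.*

*(b) For $0\le j\le d$, $Pw_j=\sum_{i\in U_j}c_{ji}z_i$ with $c_{ji}>0$ for $i\in S_j$. Moreover $c_{0i}\le1/4$.*

*(c) $2\le\dim V_1<\dots<\dim V_d$ and $\|w_j\|\le C$. If $r=p$, then $w_d$ belongs to a finite set that depends only on $Z$.*

Let $\delta_j$ be the minimum of 1 and the numbers $z_i^Tw_j-1$, $i\in D_j$. We call $G$ *admissible* if, in addition to the earlier conditions,
$$\delta_j\ge1/G,\qquad |c_{ji}|\le G\ \ (i\in U_j),\qquad c_{ji}\ge1/G\ \ (i\in S_j).$$
For a fixed data set every large $G$ is admissible.

**Lemma 5.** *For covariates in $\{0,1,2\}^K$ and either of the usual scalings, the $c_{ji}$ can be chosen so that $G=N^C$ is admissible.*

### S1.3 The criterion for small penalties

Put $L_0=1/\lambda$, $L_{j+1}=\log L_j$, and
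$$\Gamma(\lambda)=-2l^*+2r-A(\lambda)=2\{r-df(\lambda)\}-E(\lambda).$$

**Proposition 1.** *There is a constant $C_1$, depending only on $Z$, with the following property. Let the data be separated, let $G$ be admissible, and suppose that*
$$L_d\ge1\qquad\text{and}\qquad\delta_dL_d\ge C_1\log(GL_d).\tag{S4}$$

*(a) Both $r-df(\lambda)$ and $\Gamma(\lambda)$ lie between $G^{-C}/L_d$ and $G^C/L_d$.*

*(b) If $d=K\ge2$, both lie between $1/(CL_K)$ and $C/L_K$.*

Part (b) is needed to obtain the exact height of the tower.

## S2 Proofs

We use Tucker's theorem [17]: for any vectors $f_1,\dots,f_n$ there are numbers $c_i\ge0$ and a vector $u$ such that $\sum_ic_if_i=0$ and, for every $i$, $f_i^Tu\ge0$ and $c_i+f_i^Tu>0$. Such a $u$ is orthogonal to every $f_i$ that has a positive coefficient in some vanishing nonnegative combination.

**Proof of Lemma 1.** By Cramer's rule and the Cauchy–Binet formula, $h$ is a convex combination of the solutions of the nonsingular $p\times p$ subsystems of $f_i^Th=o_i$ [16]. There are finitely many such subsystems. ∎

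**Proof of Lemma 2.** Define $u_i$ by $n_iq(u_i)=\lambda\gamma_i$. Then
$$|u_i+\log(\lambda\gamma_i)|=|\log(n_i-\lambda\gamma_i)|\le\log G.$$
By the mean value theorem, $\alpha_i-\gamma_i=-\kappa_i(z_i^T\hat\beta^\lambda-u_i)$ with $\kappa_i>0$. Put $h=\hat\beta^\lambda-b$ and $o_i=u_i-z_i^Tb$. Subtracting the hypothesis from (S1) gives
$$P(h-e)+\sum_i\kappa_i(z_i^Th-o_i)z_i=0 .$$
So $h$ minimizes $\sum_{k=1}^Kv_k(h_k-e_k)^2+\sum_i\kappa_i(z_i^Th-o_i)^2$. The $z_i$ and the $K$ slope unit vectors span $\mathbb R^p$, and Lemma 1 applies. ∎

**Proof of Lemma 3.** (a) Let $m_i$ be the number of indices $j$ with $s_j=s_i$, and take $\gamma_i=\min(1,1/\lambda)/(Gm_i)$. The first entry of $\sum\gamma_iz_i$ is zero, so this sum equals $Pe$ with $\|e\|\le C$. Apply Lemma 2 with $b=0$.

Without separation, Tucker's theorem gives $\sum c_iz_i=0$ with numbers $0<c_i\le1/2$ depending only on $Z$. Apply Lemma 2 with $\gamma_i=c_i/\lambda$ and $b=e=0$.

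(b) The function $-2l^\lambda(\hat\beta^\lambda)$ tends to $-2l^*$ as $\lambda\to0$. Its derivative is $(\hat\beta^\lambda)^TP\hat\beta^\lambda\le CG\log^2(G/\lambda)$. Integrate and use (S3). ∎

**Proof of Lemma 4.** Apply Tucker's theorem to $z_1,\dots,z_m$. Let $S_0$ consist of the indices with positive coefficient, and let $R_1$ consist of the others. After rescaling this gives (b) for $j=0$. Separation implies $R_1\ne\emptyset$.

Suppose that $R_j\neq\emptyset$ and that some $u$ has $z_i^Tu=0$ on $U_{j-1}$ and $z_i^Tu>0$ on $R_j$. This holds for $j=1$. Let $w_j$ minimize $w^TPw$ subject to
$$z_i^Tw=0\ \ (i\in U_{j-1}),\qquad z_i^Tw\ge1\ \ (i\in R_j).$$
This convex quadratic program is feasible and bounded below, so a minimizer exists. Put $D_j=\{i\in R_j:z_i^Tw_j>1\}$ and $T=R_j\setminus D_j$. The optimality conditions express $Pw_j$ as a combination of the $z_i$, $i\in U_{j-1}\cup T$, with nonnegative coefficients on $T$.

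Apply Tucker's theorem to the family consisting of $-Pw_j$, the vectors $\pm z_i$ for $i\in U_{j-1}$, and the $z_i$ for $i\in T$. To the resulting combination add the optimality relation and the relations $z_i-z_i=0$, $i\in U_{j-1}$. Now $-Pw_j$ and all these $\pm z_i$ have positive coefficients. Let $S_j$ consist of the indices in $T$ with positive coefficient, and put $R_{j+1}=T\setminus S_j$. Dividing by the coefficient of $-Pw_j$ gives (b). Tucker's vector $u$ has $z_i^Tu=0$ on $U_j$ and $z_i^Tu>0$ on $R_{j+1}$, so the construction can continue.

We claim that $Pw_j\ne0$. Otherwise $w_j$ is a nonzero multiple of the intercept unit vector and is orthogonal to no $z_i$. Then $U_{j-1}=\emptyset$, which by induction forces $j=1$ and $R_1=\{1,\dots,m\}$. This is impossible because both signs $s_i$ occur. Hence
$$0<w_j^TPw_j=\sum_{i\in S_j}c_{ji},\tag{S5}$$
and $S_j\ne\emptyset$. The construction therefore stops at some $d$ with $R_{d+1}=\emptyset$, and (a) holds.

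The vector $w_j$ is orthogonal to $V_{j-1}$ but not to $V_j$, so the dimensions increase. The space $V_1$ contains a $z_i$, whose first entry is nonzero, and $Pw_1\neq0$, whose first entry is zero. So $\dim V_1\ge2$.

Since $Pw_j\in V_j$, the vector $w_j$ minimizes $w^TPw$ under the constraints $z_i^Tw=z_i^Tw_j\in\{0,1\}$, $i\in U_j$. It is the only minimizer, because strict convexity fixes the slopes and any one constraint then fixes the intercept. It is therefore the limit, as $t\to\infty$, of the minimizers of
$$w^TPw+t\sum_{i\in U_j}(z_i^Tw-z_i^Tw_j)^2 .$$
These have norm at most $C$ by Lemma 1. If $r=p$, the constraints alone determine $w_d$, and there are finitely many possible systems of constraints. ∎

**Proof of Lemma 5.** The $v_k$ are rational, with numerators and denominators at most $N^C$. By the previous proof, $w_j$ is the unique $w$-part of a solution of the linear system
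$$Pw=\sum_{i\in U_j}c_iz_i,\qquad z_i^Tw=0\ \ (i\in U_{j-1}),\qquad z_i^Tw=1\ \ (i\in S_j).$$
By Cramer's rule its entries are rational with a common denominator at most $N^C$. Thus $\delta_j\ge N^{-C}$.

Next consider the system $tPw_j=\sum_{U_j}c_iz_i$, $t\ge1$, $c_i\ge1$ $(i\in S_j)$, in the unknowns $t$ and $c_i$. It is feasible by Lemma 4(b), and its size is bounded in terms of $Z$. Cramer's rule, applied on a minimal face of its solution set, gives a solution with entries at most $N^C$ in absolute value. Take $c_{ji}=c_i/t$. For $j=0$, rescale so that the largest coefficient is $1/4$. ∎

**Proof of Proposition 1.** The constants $C$ below do not depend on $C_1$, and $C_1$ is chosen large compared with all of them. Put
$$Q=GL_d,\qquad \Delta_j=L_j-L_{j+1}\in[L_j/2,L_j],\qquad U=U_d,\qquad D=D_1\cup\dots\cup D_d .$$
Condition (S4) implies $L_d\ge C_1\log Q$. Consequently
$$L_j\ge Q^{C_1}\quad\text{and}\quad L_{j+1}\le L_j^{1/2}\le Q^{-C_1/2}L_j\qquad(0\le j<d).\tag{S6}$$

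*Step 1: the estimate.* Let $b=\sum_{j=1}^d\Delta_jw_j$. By Lemma 4(a) and (c),
$$z_i^Tb=L_1-L_{j+1}=\log(L_0/L_j)\ \ (i\in S_j),\qquad z_i^Tb\ge L_1+\delta_jL_j-CL_{j+1}\ \ (i\in D_j).$$
For $i\in D_j$ put $\gamma_i=L_0\exp(-z_i^Tb)$. Then
$$\gamma_i\le L_j^Ce^{-\delta_jL_j}\le Q^{-C_1/2}.$$
For $j=d$ the last inequality follows from (S4). For $j<d$ it follows from (S6) and $\delta_jL_j\ge L_j/G\ge L_j^{1/2}$.

For $i\in S_j$ put $\gamma_i=\sum_{k=j}^d\Delta_kc_{ki}$, so that $\sum_U\gamma_iz_i=Pb$ by Lemma 4(b). Then fix $i_0\in S_d$ and subtract $s_{i_0}\sum_Ds_i\gamma_i$ from $\gamma_{i_0}$. After this change,
$$\sum_{i=1}^m\gamma_iz_i-Pb=\sum_{i\in D}\gamma_i(z_i-s_is_{i_0}z_{i_0}).$$
The right side has first entry zero, so it equals $Pe$ with $\|e\|\le CGQ^{-C_1/2}\le1$.

By (S6) and admissibility, $|\gamma_i-\Delta_jc_{ji}|\le L_j/(4G)$ for $i\in S_j$. Hence
$$L_j/(4G)\le\gamma_i\le2GL_j\qquad(i\in S_j).$$
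Also $\lambda\gamma_i\le1/2$ for all $i$: on $S_0$ because $c_{0i}\le1/4$, and elsewhere by (S6). Finally, $z_i^Tb+\log(\lambda\gamma_i)$ equals $\log(\gamma_i/L_j)$ on $S_j$ and zero on $D$. Lemma 2 gives
$$\|\hat\beta^\lambda-b\|\le C\log G.\tag{S7}$$
Since $q(u)\le e^{-u}$ and $e^{-|u|}/4\le q(u)\{1-q(u)\}\le e^{-|u|}$, it follows that
$$G^{-C}L_j\le a_i\le G^CL_j\ \ (i\in S_j),\qquad a_i\le\alpha_i\le Q^{-C_1/3}\ \ (i\in D).\tag{S8}$$

*Step 2: reduction to a Rayleigh quotient.* Put $J_U=\sum_Ua_iz_iz_i^T$, $F=J_U+P$ and $df_U=\operatorname{trace}(F^{-1}J_U)$. The smallest eigenvalue of $a_{i_0}z_{i_0}z_{i_0}^T+P$, and hence those of $F$ and $J+P$, is at least $G^{-C}$. By (S2) and (S8),
$$|df(\lambda)-df_U|=\big|\operatorname{trace}[PF^{-1}(J-J_U)(J+P)^{-1}]\big|\le Q^{-C_1/4}.$$
By Lemma 3(b) and (S6), $E(\lambda)\le L_0^{-1/2}\le Q^{-C_1/2}$. For large $C_1$ both errors are negligible compared with the claimed lower bounds. It suffices to prove the claims for $r-df_U$.

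The map $F^{-1}J_U$ is self-adjoint for the inner product defined by $F$, and its kernel is $V_d^\perp$. The $F$-orthogonal complement of this kernel is the $r$-dimensional space
$$W=\{w:Fw\in V_d\}=\{w:Pw\in V_d\}.$$
On $W$ the map $F^{-1}P$ is positive semi-definite and has trace $r-df_U$. Therefore
$$\rho\le r-df_U\le p\rho,\qquad\text{where}\quad\rho=\max_{0\ne w\in W}\frac{w^TPw}{w^TPw+w^TJ_Uw}.$$

*Step 3: proof of (a).* We have $w_d\in W$, and $\omega:=w_d^TPw_d\ge1/G$ by (S5). Also $w_d^TJ_Uw_d=\sum_{S_d}a_i\le G^CL_d$. Thus $\rho\ge G^{-C}/L_d$.

Conversely, let $w\in W$ and let $\bar w$ be its orthogonal projection on $V_d$. Then $w^TPw=\bar w^TPw$, so the Cauchy–Schwarz inequality gives $w^TPw\le\bar w^TP\bar w\le G\|\bar w\|^2$. By (S8), $w^TJ_Uw\ge G^{-C}L_d\|\bar w\|^2$. Thus $\rho\le G^C/L_d$.

*Step 4: proof of (b).* If $d=K\ge2$, then $r=p$, and $w=w_K$ spans $V_{K-1}^\perp$. By Lemma 4(c) the nonzero entries of $w$ are at least $1/C$ in absolute value, so $\sum_kv_k|(w)_k|\le C\omega$. By (S7),
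$$|w^TP(\hat\beta^\lambda-b)|\le C\omega\log G .$$
Since $Pw_j\in V_{K-1}$ for $j<K$, we have $w^TPb=\omega\Delta_K$. Multiplying (S1) by $w^T$ and using (S8) and $L_K\ge C_1\log G$, we obtain
$$\omega L_K/4\le\sum_{i\in S_K}\alpha_i\le2\omega L_K .$$
On $S_K$ we have $z_i^T\hat\beta^\lambda\ge0$ by (S7), so $\alpha_i/2\le a_i\le\alpha_i$. Hence
$$\omega L_K/8\le w^TJ_Uw\le2\omega L_K,\tag{S9}$$
and $\rho\ge1/(3L_K)$.

For the upper bound write any $u\in\mathbb R^p$ as $u=tw+\bar u$ with $\bar u\in V_{K-1}$. The terms with $i\in U_{K-1}$ give $u^TJ_Uu\ge G^{-C}L_{K-1}\|\bar u\|^2$. For $i\in S_K$ we have $t=z_i^Tu-z_i^T\bar u$, so
$$t^2\,w^TJ_Uw\le2u^TJ_Uu+C\|\bar u\|^2\,w^TJ_Uw .$$
Using (S9), $\omega\le CG$ and (S6), we find
$$u^TPu\le2t^2\omega+2G\|\bar u\|^2\le\Big(\frac{32}{L_K}+\frac{G^C}{L_{K-1}}\Big)u^TJ_Uu\le\frac{33}{L_K}u^TJ_Uu .$$
Thus $\rho\le33/L_K$. ∎

**Proof of Theorem 1.** Fix an admissible $G$. Condition (S4) holds for all small $\lambda$, so Proposition 1(a) gives the bounds. Lemma 4(c) gives $d<r$. Hence $A$ extends continuously to $[0,\infty]$ with $A(0)=-2l^*+2r$, and $A(\lambda)<A(0)$ for small $\lambda>0$. Its minimum is attained, and not at zero. ∎

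**Proof of Theorem 2(i).** There are finitely many possible sets $Z$, so all constants depend only on $K$. Without separation, Lemma 3(a) gives $\|\hat\beta^A\|\le C\log N$. With separation, take $G=N^C$ from Lemma 5 and note that $\hat\lambda$ maximizes $\Gamma$.

Suppose that $d\le K-1$. Since $\delta_d\ge1/G$, there is a constant $C_2$ such that (S4) holds whenever $L_d\ge G^{C_2}$. At the penalty with $L_d=G^{C_2}$, Proposition 1(a) gives $\Gamma\ge G^{-C-C_2}$. Every penalty with $L_d>G^{2C+C_2}$ has a smaller value of $\Gamma$. So, with a new constant, $1/\hat\lambda\le\exp_d(G^C)\le\exp_{K-1}(G^C)$.

Suppose that $d=K$. Then $\delta_K\ge1/C$ by Lemma 4(c), so (S4) holds whenever $L_K\ge C_2\log G$ for a suitable $C_2$. The same comparison, now with Proposition 1(b), gives $1/\hat\lambda\le\exp_K(C\log G)=\exp_{K-1}(G^C)$.

In both cases Lemma 3(a) yields $\|\hat\beta^A\|\le C\{\log G+\exp_{K-2}(G^C)\}$, which proves the claim. ∎

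**Proof of Theorem 2(ii).** Put $\mu_j=10^{4(K-j)}$ for $1\le j<K$, $\mu_K=3$ and $\mu_{K+1}=5$. For $1\le g\le K+1$ let $n_g=M^{\mu_1+\dots+\mu_g}$, where $M$ is the largest integer for which these numbers sum to at most $N/2$. Write $B=\log M$; it is asymptotic to a positive multiple of $\log N$. All limits are for $N\to\infty$ with $K$ fixed.

For $1\le g\le K$, group $g$ consists of $n_g$ events whose first $g$ covariates are 1 and whose other covariates are 0. Group $K+1$ consists of $n_{K+1}$ events with $x=(1,\dots,1,2)^T$. The remaining $n_0\ge N/2$ subjects form group 0. They have $x=0$, and $\lceil n_0/2\rceil$ of them are events. The data are separated, so $\hat\lambda>0$.

Since $n_{K+1}/N\to1/2$, the sample variances tend to $1/4,\dots,1/4,1$. Multiplying $P$ by a constant only rescales $\lambda$, here by a bounded factor. For either scaling we may therefore assume $1\le v_k\le5$.

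Write $\beta=\hat\beta^\lambda$. Let $\eta_g$ be the linear predictor of group $g$, and put $q_g=q(\eta_g)$, $\alpha_g=n_gq_g/\lambda$ and $a_g=\alpha_g(1-q_g)$. For $j\ge1$ put $\tau_j=\sum_{g\ge j}\alpha_g$. The score equations are
$$v_j\beta_j=\tau_j\ \ (1\le j<K),\qquad v_K\beta_K=\alpha_K+2\alpha_{K+1},\qquad n_0(1-q_0)=\lceil n_0/2\rceil+\sum_{g\ge1}n_gq_g.\tag{S10}$$
For finite $\lambda$ they imply $0<\eta_0<\eta_1<\dots<\eta_{K+1}$. Consequently
$$1\le\frac{\alpha_g}{\alpha_j}\,\frac{n_j}{n_g}\,e^{\eta_g-\eta_j}\le2\quad(1\le j<g),\qquad\lambda\tau_1\le Ne^{-\beta_1}.\tag{S11}$$
Put $\psi(\lambda)=p-df(\lambda)=\operatorname{trace}[P(J+P)^{-1}]$. Minimizing $A$ is the same as maximizing $2\psi-E$.

*Step 1: a penalty with small AIC.* The slope $\beta_K$ is unbounded as $\lambda\to0$. Otherwise (S10) and (S11) would show, by downward induction on the index, that all slopes and all $\alpha_g$, $g\ge1$, are bounded. Then $q_g\to0$ for $g\ge1$, and the last equation in (S10) would keep $\beta_0$ bounded. This contradicts $q_1\to0$. By continuity there is a $\lambda_1$ with $\beta_K=6B$.

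At $\lambda_1$, (S11) gives $\alpha_{K+1}\le2\alpha_K/M$, so $\alpha_K=(6+o(1))v_KB$. The diagonal entry of $J$ for $\beta_K$ is $a_K+4a_{K+1}\le(6+o(1))v_KB$. Hence
$$\psi(\lambda_1)\ge\frac{v_K}{a_K+4a_{K+1}+v_K}\ge\frac{1-o(1)}{6B}.$$
Also $\alpha_{K-1}\ge\alpha_KM^3/2\ge M^3$. Thus $\beta_1\ge M^3/5$ and $\lambda_1\le N\exp(-M^3/5)$, and Lemma 3(b) gives $E(\lambda_1)=o(1/B)$. For large $N$, every global minimizer therefore satisfies
$$\psi(\hat\lambda)>\frac1{7B},\qquad E(\hat\lambda)<2p.\tag{S12}$$
From now on $\lambda=\hat\lambda$.

*Step 2: groups $0,\dots,K-1$ have large weights.* The supremum $l^*$ is the maximal log-likelihood of group 0 alone. By (S3) and (S12),
$$\sum_{g\ge1}n_gq_g\le\sum_{g\ge1}n_g\log(1+e^{-\eta_g})\le l^*-l(\beta)<p .$$
So $q_g\to0$ for $g\ge1$. The last equation in (S10), which also holds at $\lambda=\infty$, gives $\beta_0\to0$. From $n_1q_1<p$ we get $\beta_1\ge\mu_1B-O(1)$. In particular, $\hat\lambda<\infty$.

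Let $1\le j<K$ and suppose that $\beta_j\ge\mu_jB-O(1)$. We claim that $\alpha_j>\tau_{j+1}$. Put $\sigma=\sum_{g>j}\mu_g\le\mu_j/1000$. By (S11),
$$\tau_{j+1}\le2K\alpha_jM^\sigma e^{-\beta_{j+1}}.$$
If $\alpha_j\le\tau_{j+1}$, this gives $\beta_{j+1}\le\sigma B+O(1)$. Then (S10) yields
$$\beta_j\le\tau_j\le2\tau_{j+1}\le10\beta_{j+1}\le10\sigma B+O(1),$$
a contradiction. This proves the claim. It implies $\alpha_j>\tau_j/2\ge\beta_j/2$ and, by (S11), $\beta_{j+1}\ge\mu_{j+1}B$. By induction these conclusions hold for all $1\le j<K$.

In particular $\alpha_{K+1}<\alpha_{K-1}$, so (S11) gives $2\beta_K\ge8B$. Moreover $a_0\ge n_0/(5\lambda)\ge\alpha_1$, because $\lambda\alpha_1<p$. For large $N$ we have shown that
$$a_0\ge\mu_1B/4,\qquad a_j\ge\mu_jB/4\ \ (1\le j<K),\qquad\beta_K\ge4B.\tag{S13}$$

*Step 3: $\beta_K>4.5B$.* Suppose not. Then $\alpha_K\le M^{-1/2}\alpha_{K+1}$ by (S11). By (S10) and (S13),
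$$4a_{K+1}=(2-o(1))v_K\beta_K\ge(8-o(1))v_KB .$$
Let $J'$ be $J$ without the term of group $K$. The remaining $p$ groups form a saturated design, in which $\beta_j=\eta_j-\eta_{j-1}$ for $1\le j<K$ and $\beta_K=(\eta_{K+1}-\eta_{K-1})/2$. The corresponding diagonal entries of $J'^{-1}$ are $a_j^{-1}+a_{j-1}^{-1}$ and $(a_{K+1}^{-1}+a_{K-1}^{-1})/4$. Therefore
$$\psi(\hat\lambda)\le\operatorname{trace}(PJ'^{-1})\le\frac{v_K}{4a_{K+1}}+10\sum_{j=0}^{K-1}\frac1{a_j}\le\frac{0.125+0.009+o(1)}{B}.$$
This contradicts (S12).

*Step 4: the tower.* By (S10), $\max(\alpha_K,\alpha_{K+1})\ge\beta_K/3\ge2$. By (S11) and Step 3,
$$\alpha_{K-1}\ge\tfrac12\max\big(\alpha_KM^{-3}e^{\beta_K},\ \alpha_{K+1}M^{-8}e^{2\beta_K}\big)\ge M .$$
If $2\le j<K$ and $\alpha_j\ge M$, then $\beta_j\ge\alpha_j/5$, and for large $N$,
$$\alpha_{j-1}\ge\tfrac12\alpha_jM^{-\mu_j}e^{\alpha_j/5}\ge20\,e^{\alpha_j/20}.$$
Iterating from $j=K-1$ down to $j=2$ gives $\beta_1\ge\alpha_1/5\ge\exp_{K-2}(M/20)$. By (S11), $\hat\lambda\le Ne^{-\beta_1}$. Since $M$ is at least a fixed positive power of $N$, both assertions follow. ∎

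**Proof of Corollary 1.** The upper bound follows from Theorem 2(i). The data set of Theorem 2(ii) has probability at least $\pi_0^N$, where $\pi_0>0$ is the smallest probability of a value of $(x,y)$. For large $N$ the MSE is therefore at least $\pi_0^N\{\exp_{K-2}(N^c)\}^2/4$. For $K\ge4$ we have $\pi_0^N\exp_{K-2}(N^c)\to\infty$, which gives the lower bound. ∎

**Proof of Theorem 3.** Fix $K$ affinely independent points in the ball. If $K\ge2$, choose them so that no coordinate is constant over them. For small $0<\varepsilon<\theta$, consider samples of the following form.

- Subjects $1,\dots,K$ are events and lie in small fixed neighbourhoods of these points. Let $H$ be the hyperplane through them and $\nu$ a unit normal, chosen continuously.
- Subject $K+1$ is a non-event at $\sum_{i\le K}\xi_ix_i-\zeta\nu$, where $\sum\xi_i=1$, $\xi_i\ge1/(2K)$ and $0<\zeta<\varepsilon$.
- The other subjects include at least $K$ events and $K$ non-events. They lie within distance $\theta$ of the centroid of $x_1,\dots,x_K$, with the events on the positive side of $H$ and the non-events on the negative side.

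For fixed $\theta$, such samples have probability at least $c\varepsilon$. They are completely separated, so $l^*=0$. Writing $\beta=\hat\beta^A$, Theorem 1 gives
$$-l(\beta)+df(\hat\lambda)<K+1.\tag{S14}$$
It suffices to show that $\|\beta_*\|>0.1/\varepsilon$ for all these samples, once $\theta$ is small enough. Suppose the contrary.

Let $u_i$ be the linear predictor of subject $i$ multiplied by $2y_i-1$, and put $\phi(u)=\log(1+e^{-u})$. Then $-l(\beta)=\sum_i\phi(u_i)$ and
$$\sum_{i\le K}\xi_iu_i+u_{K+1}=\zeta\,\nu^T\beta_*\le0.1.\tag{S15}$$
By convexity, the first $K+1$ subjects contribute at least
$$\sum_{i\le K}\xi_i\phi(u_i)+\phi(u_{K+1})\ge2\phi(0.05)>1.3$$
to $-l(\beta)$. So $df(\hat\lambda)<K-0.3$ by (S14). For $K=1$ this is a contradiction, since $df\ge1$ by (S2).

Let $K\ge2$. If $\|\beta_*\|\le0.1/\theta$, then each of $K$ disjoint pairs of an event and a non-event among the other subjects contributes at least $2\phi(0.1)>1$. This contradicts (S14). Hence $\|\beta_*\|>0.1/\theta$, and $\hat\lambda<\infty$. The score equation gives
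$$\hat\lambda\,\beta^TP\beta=\sum_iu_iq(u_i)\le N .$$
The $v_k$ are bounded above and away from zero. Thus $\hat\lambda\|P\|\le C'\theta^2$, where $C'$ denotes a constant independent of $\theta$ and $\varepsilon$.

By (S14), every $u_i>-(K+1)$. By (S15), $u_1,\dots,u_K$ are then also bounded above in terms of $K$. Since $x_1,\dots,x_K$ are affinely independent, uniformly over their neighbourhoods, $I(\beta)$ has $K$ eigenvalues of size at least $1/C'$. Hence $df(\hat\lambda)\ge K/(1+C'^2\theta^2)$. This exceeds $K-0.3$ for small $\theta$, a contradiction. ∎

**Remark 1.** For a full-rank design with covariates in $\{0,1,2\}^K$, every maximizer $\tilde\beta$ of the FC criterion $l(\beta)+\frac12\log|I(\beta)|$ satisfies $\|\tilde\beta\|\le C\log N$. To see this, apply Lemma 3 with $v_k=1$, $G=N$ and $\lambda=N^{-2}$. It gives a point $b$ with $\|b\|\le C\log N$ and $l(b)\ge l^*-C$. Then $\log|I(b)|\ge-C\log N$, and comparing the FC criterion at $\tilde\beta$ and $b$ shows that $\log|I(\tilde\beta)|\ge-C\log N$. On the other hand, the Cauchy–Binet formula gives $|I(\tilde\beta)|\le CN^p\exp(-\|\tilde\beta\|/C)$.
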